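\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\T}{\overline{T}}
\newcommand{\W}{\overline{W}}
\newcommand{\V}{\overline{V}}
\newcommand{\F}{\overline{F}}

\title{Multi-Level Processor Sharing with General Service Time:\\ Level Splitting and the Choice of Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stable M/G/1 queue under Multi-Level Processor Sharing (MLPS). We prove that, for every job size distribution, splitting any Processor Sharing (PS) level into two PS levels never increases the expected unfinished truncated work. Hence it never increases the expected sojourn time when the hazard rate is decreasing. This settles the case left open by Aalto and Ayesta in 2006. We then find the exact cost of having only $K$ PS levels. At load $\rho$, the worst case over job size distributions of the ratio between the best expected sojourn time with $K$ PS levels and that of the Foreground-Background discipline is
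\[
\frac{K\left((1-\rho)^{-1/K}-1\right)}{\ln\left(1/(1-\rho)\right)} .
\]
Explicit thresholds guarantee this ratio, and hyper-exponential distributions show that it cannot be improved. For regularly varying tails with index between 1 and 2, the same thresholds are asymptotically optimal in heavy traffic. For power tails with index above 2, we find the optimal order of growth.
\end{abstract}

\noindent\textbf{Key-words:} Multi-Level Processor Sharing, Batch Processor Sharing, decreasing hazard rate, optimal thresholds, heavy traffic.

\section{Introduction}

The Multi-Level Processor Sharing (MLPS) disciplines of Kleinrock and Muntz \cite{KM,Kleinrock} favour short jobs without knowing the job sizes. Thresholds on the attained service divide the jobs into levels, and lower levels have preemptive priority. Inside a level the discipline is Processor Sharing (PS), First Come First Served (FCFS) or Foreground-Background (FB). When the job size distribution has a decreasing hazard rate (DHR), pure FB minimizes the expected sojourn time among disciplines that do not use the job sizes \cite{RS}. However, FB needs a continuum of priorities, and a router has only a few. One therefore wants to know whether an extra level always helps, how much is lost with $K$ levels, and where the thresholds should be placed.

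These questions are difficult because every PS level except the first is a PS queue with batch arrivals (BPS). Kleinrock, Muntz and Rodemich \cite{KMR} described this queue by an integral equation. Avrachenkov, Ayesta and Brown \cite{AAB} proved that the equation has a unique solution and gave bounds for it. Osipova \cite{Osipova} solved it for hyper-exponential job sizes and obtained the expected sojourn time of Two Level Processor Sharing (TLPS). Her formula is our starting point.

Aalto, Ayesta and Nyberg-Oksanen \cite{AAN1,AAN2} showed that, for DHR job sizes, an MLPS discipline with PS and FB levels is at least as good as ordinary PS. Aalto and Ayesta \cite{AA} compared MLPS disciplines with each other. For DHR job sizes they proved that splitting a level is beneficial in several cases. The remaining case was that of an upper PS level, for which they gave numerical evidence. We know of no later proof.

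Avrachenkov, Brown and Osipova \cite{ABO} approximated the optimal TLPS threshold for hyper-exponential job sizes with two phases. Numerical studies \cite{AA,SH} indicate that a few levels are often enough, and the optimization of MLPS disciplines is mentioned as an open problem in \cite{SHS}. Two priority classes have also been analysed in the different setting where the scheduler has information on the job sizes \cite{CD,LLSW}.

We prove three results for the M/G/1 queue with load $\rho<1$.

First, splitting any PS level into two PS levels never increases the expected unfinished truncated work, whatever the job size distribution (Theorem~\ref{th:split}). The expected sojourn time therefore goes down if the hazard rate decreases on that level, and up if it increases (Corollary~\ref{cor:split}). This answers the question of \cite{AA}.

Second, put $\bar q=(1-\rho)^{-1/K}$ and take $K$ PS levels, each of which divides the remaining capacity of the server by $\bar q$. For every job size distribution, the expected sojourn time is at most $(\bar q-1)/\ln\bar q$ times that of FB. No other choice of thresholds has a smaller worst-case ratio, for any $K$ or $\rho$ (Theorem~\ref{th:price}). The case $K=1$ of the upper bound follows from a known lower bound on the expected sojourn time \cite{WHO}.

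Third, we determine how the best expected sojourn time with $K$ PS levels grows as $\rho\to1$ (Theorem~\ref{th:heavy}). For regularly varying tails with index in $(1,2)$ we give the exact asymptotics and all asymptotically optimal thresholds. For power tails with index above 2 we give the exact order.

The proofs of the first two results move the lower threshold of a level continuously. The derivative is governed by an odd function built from the BPS equation, and the main step is to show that this function is nonnegative on the positive half-line.

Section~\ref{sec:BPS} establishes this positivity property. Section~\ref{sec:MLPS} applies it to the MLPS model and contains the three theorems. The differentiation with respect to the threshold is justified in the Appendix.

\section{The Analysis of the Batch Processor Sharing Equation}\label{sec:BPS}

\subsection{Main definitions}

Consider a PS queue with Poisson batch arrivals. Let $\Lambda$ be the arrival rate of jobs, $\overline B$ the complementary job size distribution, and $b$ the mean number of other jobs in the batch of a tagged job. Put $k(y)=\Lambda\overline B(y)$ for $y>0$ and $k(y)=0$ for $y\le0$. Thus $k$ is nonincreasing on $(0,\infty)$ and bounded by $\Lambda$. We assume that the load $\sigma=\int k$ is less than one.

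Let $\alpha(y)$ be the expected sojourn time of a job of size $y$. Then $\alpha(0)=0$, and by \cite{KMR,AAB} the derivative $\alpha'$ is the unique bounded solution of
\begin{equation}\label{eq:KMR}
\alpha'(y)=\int_0^\infty\alpha'(z)k(y+z)\,dz+\int_0^y\alpha'(z)k(y-z)\,dz+\frac b\Lambda k(y)+1,\qquad y>0 .
\end{equation}

We identify an integrable function on $\mathbb R$ with the measure that has it as density. Relations between densities hold almost everywhere. We write $\delta$ for the unit mass at zero, $*$ for convolution on $\mathbb R$, and a check for reflection, so that $\check k(y)=k(-y)$. Define
\begin{equation}\label{eq:defs}
\begin{aligned}
U&=\sum_{n\ge0}k^{*n}=\delta+u, &\qquad R&=U*\check U=\delta+r, &\qquad I&=\int u^2,\\
A&=R*(u-\check u), & D&=A-r .
\end{aligned}
\end{equation}
We have $(\delta-k)*U=\delta$, $u=k*U\le\Lambda/(1-\sigma)$ and $r=u+\check u+u*\check u$. The functions $u$, $r$ and $A$ are bounded and integrable, with bounds depending only on $\Lambda$ and $\sigma$. The function $r$ is even and $A$ is odd.

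\subsection{The solution and its positivity property}

Without its constant term, (\ref{eq:KMR}) is the equation for the covariance density of a self-exciting point process, and the first Lemma is the time-domain form of Hawkes' solution \cite{Hawkes}. For hyper-exponential job sizes, the partial fraction expansion of the Laplace transform of $R$ gives the coefficients found in \cite{Osipova}.

\begin{Lemma}\label{lem:sol}
For $y>0$,
\begin{equation}\label{eq:alpha}
\alpha(y)=\frac y{1-\sigma}+\frac b\Lambda\int_0^y r(z)\,dz .
\end{equation}
Moreover, $I=\int kr\le\Lambda\sigma/(1-\sigma)$.
\end{Lemma}

\begin{proof}
The measure $(\delta-k)*R=\check U$ has no mass on $(0,\infty)$, so $r=k+k*r$ there. Since $r$ is even, $(k*r)(y)$ is the sum of the two integrals in (\ref{eq:KMR}) with $r$ in place of $\alpha'$. With the constant 1 in place of $\alpha'$, these integrals add up to $\sigma$. So $1/(1-\sigma)+(b/\Lambda)r$ solves (\ref{eq:KMR}), which gives (\ref{eq:alpha}).

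The same relation gives $\|r\|_\infty\le\Lambda+\sigma\|r\|_\infty$, and so $\int kr\le\Lambda\sigma/(1-\sigma)$. Finally,
\[
\int kr=\int ku+\int k\,(u*\check u)=\int(k+k*u)\,u=\int u^2 . \qedhere
\]
\end{proof}

The next Lemma is the key step. It does not need $r$ to be monotone, that is, it does not need $\alpha$ to be concave.

\begin{Lemma}\label{lem:pos}
On $(0,\infty)$ we have $A\ge u$ and $D\ge-I$. For every $y\ge0$,
\begin{equation}\label{eq:tail}
\int_y^\infty k(z)D(z)\,dz=\int_0^y\!\int_y^\infty k(w)k(z)A(z-w)\,dz\,dw\ \ge0 .
\end{equation}
In particular, this integral is zero for $y=0$.
\end{Lemma}

\begin{proof}
Let $k_s=(k+\check k)/2$. Then $(\delta-k_s)*R=(U+\check U)/2$. Since $A=R*(U-\check U)$,
\[
(\delta-k_s)*A=\tfrac12\,(U*U-\check U*\check U)=v-\check v,\qquad v=u+\tfrac12\,u*u .
\]
As $\int k_s=\sigma<1$, it follows that
\begin{equation}\label{eq:series}
A=\sum_{n\ge0}k_s^{*n}*(v-\check v).
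\end{equation}
Let $\psi$ be odd, integrable and nonnegative on $(0,\infty)$. Then $k_s*\psi$ is odd, and the usual reflection argument for symmetric unimodal kernels gives, for $y>0$,
\[
(k_s*\psi)(y)=\frac12\int_0^\infty\bigl[k(|y-z|)-k(y+z)\bigr]\psi(z)\,dz\ge0,
\]
because $k$ is nonincreasing on $(0,\infty)$. By induction, every term of (\ref{eq:series}) is nonnegative on $(0,\infty)$. Keeping only the first term, we get $A\ge v\ge u$ there. Hence $D\ge u-r=-u*\check u\ge-I$ on $(0,\infty)$, by the Cauchy--Schwarz inequality.

Next, $(\delta-k)*A=R-\check U*\check U$. On $(0,\infty)$ this reads $A-k*A=r$, that is, $D=k*A$. Therefore
\[
\int_y^\infty kD=\int_0^\infty\!\int_y^\infty k(w)k(z)A(z-w)\,dz\,dw .
\]
The region $w>y$, $z>y$ contributes zero because $A$ is odd. In the remaining region $z>w$, so the integrand is nonnegative.
\end{proof}

\section{The Analysis of the Multi-Level Processor Sharing Model}\label{sec:MLPS}

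\subsection{Main definitions}

We consider an M/G/1 queue in steady state with arrival rate $\lambda$. The job size distribution $F$ is an arbitrary distribution on $(0,\infty)$ with finite mean $m$. We write $\F=1-F$ and assume $\rho=\lambda m<1$. Put
\[
f(x)=\lambda\F(x),\qquad g(x)=1-\int_0^xf(z)\,dz,\qquad \W(x)=\frac1{g(x)}\int_0^xzf(z)\,dz .
\]
If all jobs are truncated at $x$, then $g(x)$ is the unused capacity of the server and $\W(x)$ is the mean workload. We also use
\[
M(x)=g(x)\bigl(\W(x)+x\bigr)=\int_0^xg(z)\,dz .
\]

An MLPS discipline $\pi$ has thresholds $0=a_0<a_1<\dots<a_K$, where $a_K\le\infty$ is the right end of the support of $F$. Thus $f>0$ on $[0,a_K)$, $f(a_K)=0$ and $g(a_K)=1-\rho$. A job is in level $i$ while its attained service is between $a_{i-1}$ and $a_i$. The server works on the lowest nonempty level, using the internal discipline of that level (PS, FCFS or FB).

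Let $\T^\pi(x)$ be the expected sojourn time of a job of size $x$, and let $\T^\pi=\int\T^\pi(x)\,dF(x)$. The expected unfinished truncated work is the mean work present when all sizes are truncated at $x$. It equals \cite{AAN1}
\[
\V^\pi(x)=\int_0^xf(z)\T^\pi(z)\,dz .
\]

We use the following classical facts; see \cite{KM}, \cite[Section 4.7]{Kleinrock} and \cite{AA}. For $x$ in a level $(a,c]$, the value $\T^\pi(x)$ depends on $\pi$ only through $a$, $c$ and the internal discipline of that level. If this discipline is PS, the value is
\[
\T_{a,c}(x)=\frac{\W(a)+a+\alpha(x-a)}{g(a)},
\]
where $\alpha$ is given by (\ref{eq:KMR}) with $b/\Lambda=2(\W(a)+a)$ and with the kernel
\begin{equation}\label{eq:kernel}
k_a(y)=\frac{f(a+y)}{g(a)}\,\mathbf 1\{0<y<c-a\},\qquad \Lambda=\frac{f(a)}{g(a)},\qquad 1-\sigma=\frac{g(c)}{g(a)} .
\end{equation}
Under the pure FB discipline, $\T^{FB}(x)=M(x)/g(x)^2$.

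\subsection{The dependence of a PS level on its lower threshold}

Fix the upper threshold $c\le a_K$, which we omit from the notation. For $0\le\theta<c$, let $U_\theta$, $u_\theta$, $r_\theta$, $A_\theta$, $D_\theta$ and $I(\theta)$ be the objects (\ref{eq:defs}) for the kernel $k_\theta$. For finite $x$ with $0\le\theta\le x\le c$, put
\[
P(\theta,x)=\frac1{g(\theta)^2}\Bigl(1+2\int_0^{x-\theta}r_\theta(y)\,dy\Bigr).
\]
Then $P(x,x)=g(x)^{-2}$ and $P\le g(c)^{-2}$. Since $r_\theta\ge k_\theta$, the function $P(\theta,\cdot)$ is strictly increasing. Lemma~\ref{lem:sol} gives
\begin{equation}\label{eq:T}
\T_{a,c}(x)=M(a)P(a,x)+\frac{x-a}{g(c)} .
\end{equation}

\begin{Lemma}\label{lem:der}
The function $P$ is Lipschitz, and for almost all $(\theta,x)$,
\[
\partial_\theta P(\theta,x)=\frac{2D_\theta(x-\theta)}{g(\theta)^2}.
\]
\end{Lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{Corollary}\label{cor:P}
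The function $P$ has the following properties.
\begin{enumerate}
\item[(i)] For $x<c$, the integral $\int_x^cf(z)P(\theta,z)\,dz$ is nondecreasing in $\theta\in[0,x]$.
\item[(ii)] For $a<c$, we have $\int_a^cf(z)P(a,z)\,dz=1/g(c)-1/g(a)$.
\item[(iii)] For $a\le\theta\le x\le c$, we have $P(a,x)-P(\theta,x)\le\int_a^\theta2I(t)g(t)^{-2}\,dt$.
\end{enumerate}
\end{Corollary}

\begin{proof}
We have $f(z)=g(\theta)k_\theta(z-\theta)$ for $\theta<z<c$. By Lemma~\ref{lem:der}, for almost every $\theta$ and all $x\in[\theta,c)$,
\[
\int_x^cf(z)\,\partial_\theta P(\theta,z)\,dz=\frac2{g(\theta)}\int_{x-\theta}^\infty k_\theta D_\theta .
\]
By (\ref{eq:tail}) this is nonnegative, which gives (i), and it is zero for $x=\theta$. Hence
\[
\int_a^cf(z)\bigl[P(z,z)-P(a,z)\bigr]dz=\int_a^c\!\int_\theta^cf(z)\,\partial_\theta P(\theta,z)\,dz\,d\theta=0 .
\]
Fubini's theorem applies even if $c=\infty$, since $\int_\theta^cf|\partial_\theta P|\,dz\le2f(\theta)\|D_\theta\|_1/g(\theta)^2$ and $\|D_\theta\|_1$ is bounded in $\theta$. As $\int_a^cf/g^2=1/g(c)-1/g(a)$, we get (ii). The bound $D_t\ge-I(t)$ gives (iii) for almost every $x$, and continuity of $P$ extends it to every $x$.
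\end{proof}

\subsection{The splitting of a PS level}

We can now prove the first main result.

\begin{Theorem}\label{th:split}
Let $F$ be any job size distribution and $\rho<1$. Let $\pi$ be an MLPS discipline with a PS level $(a,c]$, where $c$ may be infinite. Let $\pi'$ be obtained by splitting this level at $\theta\in(a,c)$ into two PS levels. Then
\[
\V^{\pi'}(x)<\V^{\pi}(x)\quad\text{for }x\in(a,c),\qquad \V^{\pi'}(x)=\V^{\pi}(x)\quad\text{for all other }x .
\]
\end{Theorem}

\begin{proof}
Put $\Delta=\V^\pi-\V^{\pi'}$. The conditional sojourn times under $\pi$ and $\pi'$ agree outside $(a,c]$. So $\Delta=0$ on $[0,a]$, and $\Delta$ is constant beyond $c$.

Lowering the upper threshold from $c$ to $\theta$ decreases the kernel (\ref{eq:kernel}), and hence $r_a$. Also $g(\theta)>g(c)$. By (\ref{eq:T}), $\T_{a,\theta}<\T_{a,c}$ on $(a,\theta]$, and so $\Delta>0$ there.

Now fix $x\in(\theta,c)$ and define, for $0\le t\le x$,
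\[
S(t)=\int_x^cf(z)\Bigl[M(t)P(t,z)-\frac t{g(c)}\Bigr]dz .
\]
The bracket equals $\T_{t,c}(z)-z/g(c)$. It is bounded in $z$, so $S(t)$ is finite without any moment assumption. By Corollary~\ref{cor:P}(ii), the same integral taken over $(t,c)$ equals
\[
M(t)\Bigl(\frac1{g(c)}-\frac1{g(t)}\Bigr)-t\,\frac{g(t)-g(c)}{g(c)}=\frac1{g(c)}\int_0^tzf(z)\,dz-\W(t).
\]
Therefore
\begin{equation}\label{eq:Z}
\W(t)+\int_t^xf\,\T_{t,c}=\frac1{g(c)}\int_0^xzf(z)\,dz-S(t).
\end{equation}
The same computation for the whole level $(a,\theta]$ gives $\int_a^\theta f\,\T_{a,\theta}=\W(\theta)-\W(a)$. Using (\ref{eq:Z}) with $t=a$ and $t=\theta$, we obtain
\begin{equation}\label{eq:Delta}
\Delta(x)=\int_a^xf\,\T_{a,c}-\int_a^\theta f\,\T_{a,\theta}-\int_\theta^xf\,\T_{\theta,c}=S(\theta)-S(a).
\end{equation}

The function $S$ is Lipschitz on $[0,x]$. Since $M'=g$, for almost every $t$,
\[
S'(t)=\int_x^cf(z)\Bigl[g(t)P(t,z)-\frac1{g(c)}\Bigr]dz+M(t)\,\frac d{dt}\int_x^cf(z)P(t,z)\,dz .
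\]
The second term is nonnegative by Corollary~\ref{cor:P}(i). In the first term, the bracket is strictly increasing in $z$, and its integral against $f$ over $(t,c)$ is zero by Corollary~\ref{cor:P}(ii). Its integral over $(x,c)$ is therefore positive for $t<x$. Thus $S'>0$ and $\Delta(x)>0$.

Finally, (\ref{eq:Delta}) and the definition of $S$ show that $\Delta(x)\to0$ as $x\uparrow c$, also when $c=\infty$. For finite $c$ this gives $\Delta=0$ on $[c,\infty)$.
\end{proof}

The passage from truncated work to sojourn times follows the method of \cite{AAN1}.

\begin{Corollary}\label{cor:split}
In the setting of Theorem~\ref{th:split}, suppose that $F$ has a density, with hazard rate $h=F'/\F$, and that $\T^\pi<\infty$. If $h$ is nonincreasing on $(a,c)$, then $\T^{\pi'}\le\T^\pi$. If $h$ is nondecreasing on $(a,c)$, then $\T^{\pi'}\ge\T^\pi$. In both cases the inequality is strict unless $h$ is constant on $(a,c)$.
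\end{Corollary}

\begin{proof}
By (\ref{eq:T}), the difference $\T^\pi(x)-\T^{\pi'}(x)$ is bounded. So the following integrals converge absolutely:
\[
\lambda\bigl(\T^\pi-\T^{\pi'}\bigr)=\int_a^ch(x)\Delta'(x)\,dx=\int_0^\infty\!\int_a^c\mathbf 1\{h(x)>s\}\,\Delta'(x)\,dx\,ds .
\]
If $h$ is nonincreasing, the set $\{h>s\}$ is an interval with ends $a$ and $x_s$, and the inner integral is $\Delta(x_s)\ge0$. If $h$ is nondecreasing, the ends are $x_s$ and $c$, and the inner integral is $-\Delta(x_s)\le0$. If $h$ is not constant, then $a<x_s<c$ for an interval of values of $s$.
\end{proof}

Thus, for DHR job sizes and PS levels, adding thresholds anywhere never increases the expected sojourn time.

\subsection{The expected sojourn time with $K$ levels}

From now on all levels are PS. Put $q_i=g(a_{i-1})/g(a_i)$, so that $\prod_{i=1}^Kq_i=1/(1-\rho)$. Define
\[
\bar q=(1-\rho)^{-1/K},\qquad \kappa(q)=\frac{q-1}{\ln q},\qquad j(x)=\frac{2f(x)^2}{g(x)^3}.
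\]

The function $\T^\pi(x)$ is nondecreasing and left-continuous, and it vanishes at zero. By Fubini's theorem, $\lambda\T^\pi=\int f(x)\,d\T^\pi(x)$. By (\ref{eq:T}), its right limit at a threshold $c<a_K$ is $M(c)/g(c)^2$. We count the jump at $c$ with the level $(a,c]$ and obtain
\begin{equation}\label{eq:N}
\lambda\T^\pi=\sum_{i=1}^KN(a_{i-1},a_i),\qquad N(a,c)=\frac{g(a)}{g(c)}-1+M(a)H(a)+E(a,c),
\end{equation}
where
\begin{align*}
H(\theta)&=\int_\theta^cf(x)\,\partial_xP(\theta,x)\,dx+f(c)\bigl(g(c)^{-2}-P(\theta,c)\bigr),\\
E(a,c)&=\frac{f(c)}{g(c)^2}\int_a^c\bigl(g(z)-g(c)\bigr)dz .
\end{align*}
Here and below, terms with the factor $f(c)$ are omitted when $c=a_K$. By Lemma~\ref{lem:sol}, the integral in $H(\theta)$ equals $2I(\theta)/g(\theta)$. Hence
\begin{equation}\label{eq:HI}
\frac{2I(\theta)}{g(\theta)}\le H(\theta)\le\frac{2I(\theta)}{g(\theta)}+\frac{f(c)}{g(c)^2}.
\end{equation}
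In the same way, differentiating $M/g^2$ gives
\begin{equation}\label{eq:NFB}
\lambda\T^{FB}=\sum_{i=1}^KN^{FB}(a_{i-1},a_i),\qquad N^{FB}(a,c)=\ln\frac{g(a)}{g(c)}+\int_a^cM(x)j(x)\,dx .
\end{equation}
The next Lemma compares the terms of (\ref{eq:N}) with those of (\ref{eq:NFB}).

\begin{Lemma}\label{lem:H}
For every level $(a,c]$,
\begin{align}
H(a)&\le\kappa\bigl(g(a)/g(c)\bigr)\int_a^cj(x)\,dx,\label{eq:H1}\\
H(a)&\le\int_a^c\frac{g(a)}{g(x)}\,j(x)\,dx,\label{eq:H2}\\
E(a,c)&\le\int_a^c\bigl(M(x)-M(a)\bigr)j(x)\,dx .\label{eq:E}
\end{align}
\end{Lemma}

\begin{proof}
Let $J(\theta)=\int_\theta^cj=\int_\theta^cf\,d(g^{-2})$. Integrating by parts in both $H$ and $J$, we find
\[
H(\theta)-J(\theta)=\lambda\int_{(0,c]}\bigl[P(\min(\theta,x),x)-P(x,x)\bigr]\,dF(x).
\]
So $H$ is Lipschitz. By Corollary~\ref{cor:P}(iii), for $\theta_1<\theta_2$,
\[
(H-J)(\theta_1)-(H-J)(\theta_2)\le\lambda\int\!\!\int_{\theta_1}^{\theta_2}\mathbf 1\{t<x\}\frac{2I(t)}{g(t)^2}\,dt\,dF(x)=\int_{\theta_1}^{\theta_2}\frac{2f(t)I(t)}{g(t)^2}\,dt .
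\]
Hence $-H'\le j+2fI/g^2$ almost everywhere.

Put $q(\theta)=g(\theta)/g(c)$. We have two bounds on $I$. By (\ref{eq:HI}), $2I/g\le H$. By Lemma~\ref{lem:sol} and (\ref{eq:kernel}), $I\le(q-1)f/g$. They give
\begin{equation}\label{eq:two}
-H'\le j+\frac fg\,H\qquad\text{and}\qquad -H'\le j+(q-1)\,j .
\end{equation}
Also $0\le H(\theta)\le f(\theta)\bigl(g(c)^{-2}-g(\theta)^{-2}\bigr)$, so $H(\theta)\to0$ as $\theta\uparrow c$.

The first inequality in (\ref{eq:two}) says that $-(H/g)'\le j/g$. Integration over $(a,c)$ gives (\ref{eq:H2}).

To prove (\ref{eq:H1}), write $\kappa=\kappa(q(\theta))$ and
\[
\eta=\frac{\kappa-1}{q-1}=\frac1{\ln q}-\frac1{q-1}.
\]
Since $1<\kappa<q$, we have $0<\eta<1$. Since $q'/q=-f/g$,
\[
\frac d{d\theta}\ln\kappa=-\Bigl(\frac q{q-1}-\frac1{\ln q}\Bigr)\frac fg=-(1-\eta)\frac fg .
\]
Adding the two inequalities (\ref{eq:two}) with weights $1-\eta$ and $\eta$, we get
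\[
-H'\le\kappa j+(1-\eta)\frac fg\,H,\qquad\text{that is,}\qquad -\Bigl(\frac H\kappa\Bigr)'\le j .
\]
Integration over $(a,c)$ gives (\ref{eq:H1}).

Finally, the right side of (\ref{eq:E}) equals $\int_a^cg(z)J(z)\,dz$, and
\[
g(z)J(z)\ge f(c)\,g(z)\bigl(g(c)^{-2}-g(z)^{-2}\bigr)\ge f(c)\,\frac{g(z)-g(c)}{g(c)^2}. \qedhere
\]
\end{proof}

Let $\T^*_K$ be the infimum of $\T^\pi$ over all disciplines with $K$ PS levels. We call the thresholds defined by
\begin{equation}\label{eq:geo}
g(a_i)=(1-\rho)^{i/K},\qquad i=1,\dots,K-1,
\end{equation}
\emph{geometric}. For these thresholds $q_i=\bar q$ for every $i$.

\begin{Theorem}\label{th:price}
Let $K\ge1$ and $0<\rho<1$. For every job size distribution, the discipline $\pi$ with $K$ PS levels and geometric thresholds satisfies $\T^\pi\le\kappa(\bar q)\,\T^{FB}$. Moreover,
\[
\sup_F\frac{\T^*_K}{\T^{FB}}=\kappa(\bar q)=\frac{K\left((1-\rho)^{-1/K}-1\right)}{\ln\left(1/(1-\rho)\right)},
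\]
where the supremum is taken at fixed load $\rho$. It does not change if $F$ is restricted to hyper-exponential distributions.
\end{Theorem}

\begin{proof}
Take a level $(a,c]$ with $g(a)/g(c)=\bar q$. Since $\kappa(\bar q)>1$, inequalities (\ref{eq:H1}) and (\ref{eq:E}) give
\[
N(a,c)\le\kappa(\bar q)\Bigl[\ln\bar q+M(a)\int_a^cj+\int_a^c\bigl(M-M(a)\bigr)j\Bigr]=\kappa(\bar q)\,N^{FB}(a,c).
\]
Summing over the levels proves the upper bound.

For arbitrary thresholds, $H$ and $E$ are nonnegative. By (\ref{eq:N}) and the inequality between the arithmetic and geometric means,
\begin{equation}\label{eq:low}
\lambda\T^\pi\ge\sum_{i=1}^K(q_i-1)\ge K(\bar q-1).
\end{equation}
It remains to find hyper-exponential distributions for which $\lambda\T^{FB}$ is arbitrarily close to $K\ln\bar q$. Take
\[
f(x)=\frac\rho n\sum_{i=1}^n\mu_ie^{-\mu_ix},\qquad\mu_i=2^{-i},\qquad\lambda=f(0).
\]
The load is $\rho$. Using $M(x)\le x$ and $\mu_i\mu_l/(\mu_i+\mu_l)^2\le2^{-|i-l|}$, we get
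\[
\int_0^\infty Mj\le\frac2{(1-\rho)^3}\int_0^\infty xf(x)^2dx=\frac{2\rho^2}{(1-\rho)^3n^2}\sum_{i,l}\frac{\mu_i\mu_l}{(\mu_i+\mu_l)^2}\le\frac6{(1-\rho)^3n}.
\]
By (\ref{eq:NFB}), $\lambda\T^{FB}\to K\ln\bar q$ as $n\to\infty$.
\end{proof}

\begin{Corollary}
Let $\tau>1$, and let $q_\tau>1$ solve $\kappa(q_\tau)=\tau$. At load $\rho$, $K$ PS levels suffice, for every DHR job size distribution, to come within a factor $\tau$ of the least expected sojourn time achievable without knowing the job sizes, if and only if
\[
K\ge\frac{\ln\left(1/(1-\rho)\right)}{\ln q_\tau}.
\]
\end{Corollary}

\begin{proof}
For DHR job sizes this least value is $\T^{FB}$ \cite{RS}. Hyper-exponential distributions are DHR, and $\kappa$ is increasing. By Theorem~\ref{th:price}, the required condition is $\bar q\le q_\tau$.
\end{proof}

For example, at $\rho=0.9$ the worst-case ratios for $K=1,2,4,8$ are approximately $3.91$, $1.88$, $1.35$ and $1.16$.

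\subsection{The optimal thresholds for heavy-tailed job sizes}

We now fix $F$ and $K$ and let $\lambda\uparrow1/m$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to positive constants that depend only on $F$ and $K$, valid for $\rho$ close to 1.

\begin{Theorem}\label{th:heavy}
Consider disciplines with $K$ PS levels as $\rho\to1$.
\begin{enumerate}
\item[(i)] Let $\F$ be regularly varying with exponent $-\nu$, where $1<\nu<2$. Then
\[
\T^*_K\sim Km\,(1-\rho)^{-1/K}.
\]
Thresholds depending on $\rho$ satisfy $\T^\pi\sim\T^*_K$ if and only if $g(a_i)\sim(1-\rho)^{i/K}$ for $i=1,\dots,K-1$.
\item[(ii)] Let $\F(x)\asymp(1+x)^{-\nu}$, where $\nu>2$. Put $\beta=1/(\nu-1)$ and $\gamma=1/(1+\beta+\dots+\beta^{K-1})$. Then
\[
\T^*_K\asymp(1-\rho)^{-\gamma}.
\]
This order is attained when $g(a_i)=(1-\rho)^{e_i}$, where $e_i=\gamma(1+\beta+\dots+\beta^{i-1})$.
\end{enumerate}
\end{Theorem}

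\begin{proof}
Put $\varepsilon=1-\rho$ and $G(x)=\int_x^\infty\F$, so that $g=\varepsilon+\lambda G$.

(i) By Karamata's theorem \cite{BGT}, $x\F(x)/G(x)\to\nu-1$ and $\int_0^xG\big/(xG(x))\to1/(2-\nu)$. Both ratios are therefore bounded on $(0,\infty)$. It follows that $xf(x)\lesssim g(x)$ and $M(x)\lesssim xg(x)$. So $Mf\le Cg^2$ for a constant $C>1$ that does not depend on $\rho$.

This gives $Mj\le2Cf/g$ and $(\ln M)'=g/M\ge f/(Cg)$. The latter implies $M(a)/M(x)\le(g(x)/g(a))^{1/C}$ for $x>a$. For a level with $g(a)/g(c)=q$, inequality (\ref{eq:E}) now gives $E(a,c)\le2C\ln q$, and (\ref{eq:H2}) gives
\[
M(a)H(a)\le2C\int_a^c\Bigl(\frac{g(a)}{g(x)}\Bigr)^{1-1/C}\frac{f(x)}{g(x)}\,dx\le\frac{2C^2}{C-1}\,q^{1-1/C}.
\]
By (\ref{eq:N}), uniformly in the thresholds,
\[
\lambda\T^\pi=\sum_{i=1}^K\Bigl(q_i+O\bigl(q_i^{1-1/C}\bigr)\Bigr).
\]
Put $y_i=q_i/\bar q$. The stated condition on the thresholds means that $y_i\to1$ for every $i$. Under this condition $\lambda\T^\pi\sim K\bar q$. Together with (\ref{eq:low}), this gives $\T^\pi\sim\T^*_K\sim Km\bar q$.

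Conversely, if $\T^\pi\sim\T^*_K$, then (\ref{eq:low}) gives $\sum_iy_i\to K$. Since $\prod_iy_i=1$, we get $\sum_i(y_i-1-\ln y_i)\to0$, and so $y_i\to1$ for every $i$.

(ii) We have $0=e_0<e_1<\dots<e_K=1$ and $e_i=\gamma+\beta e_{i-1}$. Let $\varepsilon$ be small, and let $x$ satisfy $g(x)\ge\varepsilon^{e_{K-1}}$. On $[0,x]$ we then have $g\ge2\varepsilon$, and so $\lambda G\le g\le2\lambda G$. As $G(x)\asymp(1+x)^{1-\nu}$ is integrable, for all such $x$,
\begin{equation}\label{eq:reg}
g(x)\asymp(1+x)^{1-\nu},\qquad\frac{f(x)}{g(x)}\asymp\frac1{1+x}\asymp g(x)^\beta,\qquad M(x)\lesssim1 .
\end{equation}

For the stated thresholds, (\ref{eq:reg}) applies at $a_0,\dots,a_{K-1}$. We use (\ref{eq:HI}), the bound $I(a)\le f(a)/g(c)$ from Lemma~\ref{lem:sol}, and $E(a,c)\le f(c)(M(c)-M(a))/g(c)^2$. For each level they give
\[
N(a,c)\le\frac{g(a)}{g(c)}+\frac{2M(a)f(a)}{g(a)g(c)}+\frac{M(c)f(c)}{g(c)^2}\lesssim\frac{g(a)^\beta}{g(c)}=\varepsilon^{-\gamma}.
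\]
This is the upper bound.

Now take arbitrary thresholds. Let $i\ge1$ be the first index with $g(a_i)\le\varepsilon^{e_i}$, which exists because $g(a_K)=\varepsilon$. Put $a=a_{i-1}$, $c=a_i$ and $q=q_i$. Then $g(a)\ge\varepsilon^{e_{i-1}}$. Hence (\ref{eq:reg}) holds at $a$, we have $g(a)^\beta/g(c)\ge\varepsilon^{-\gamma}$, and $q\ge2$ for small $\varepsilon$.

If $a\le1$, then $g(a)\asymp1$ and $N(a,c)\ge q/2\gtrsim\varepsilon^{-\gamma}$.

If $a>1$, then $M(a)\ge\lambda G(1)\gtrsim1$. The function $u_a$ has integral $q-1$ and first moment
\[
\int yu_a(y)\,dy=q^2\int yk_a(y)\,dy\le\frac{q^2}{g(a)}\int_a^\infty xf(x)\,dx\lesssim q^2a .
\]
By Markov's inequality, at least half of its integral comes from an interval $[0,y_0]$ with $y_0\lesssim qa$. The Cauchy--Schwarz inequality gives $I(a)\ge(q-1)^2/(4y_0)\gtrsim q/a$. By (\ref{eq:HI}) and (\ref{eq:reg}),
\[
N(a,c)\ge\frac{2M(a)I(a)}{g(a)}\gtrsim\frac1{a\,g(c)}\asymp\frac{g(a)^\beta}{g(c)}\ge\varepsilon^{-\gamma}. \qedhere
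\]
\end{proof}

\begin{Corollary}
Consider TLPS with a Pareto-type tail $\F(x)\sim dx^{-\nu}$, $d>0$. If $1<\nu<2$, a threshold $\theta$ is asymptotically optimal as $\rho\to1$ if and only if
\[
\theta\sim\left(\frac d{(\nu-1)\,m\sqrt{1-\rho}}\right)^{1/(\nu-1)},
\]
and then the expected sojourn time is asymptotic to $2m/\sqrt{1-\rho}$. If $\nu>2$, the optimal expected sojourn time is of order $(1-\rho)^{-(\nu-1)/\nu}$, and this order is attained by a threshold of order $(1-\rho)^{-1/\nu}$.
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{th:heavy} with $K=2$, using $g=1-\rho+\lambda G$ and $G(\theta)\sim d\,\theta^{1-\nu}/(\nu-1)$.
\end{proof}

\section{Conclusion}

A positivity property of the BPS equation controls how a PS level responds when its lower threshold moves. It implies that, for DHR job sizes, splitting any PS level never increases the expected sojourn time. It also gives the exact worst-case ratio between $K$ PS levels and FB at every load. The thresholds that guarantee this ratio divide the remaining capacity geometrically, and they are asymptotically optimal in heavy traffic for regularly varying tails with index in $(1,2)$. We have not determined the optimal thresholds for a given distribution at a fixed load, nor the heavy-traffic behaviour at the boundary index $\nu=2$.

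\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
Let $\omega_\theta$ be the image of the measure $f(x)\mathbf 1\{0<x<c\}\,dx$ under the map $x\mapsto(x-\theta)^+$. Its total mass is at most $\rho$, and
\[
\omega_\theta=(1-g(\theta))\,\delta+g(\theta)\,k_\theta .
\]
Hence $\delta-\omega_\theta=g(\theta)(\delta-k_\theta)$, and so $Y_\theta:=\sum_{n\ge0}\omega_\theta^{*n}=U_\theta/g(\theta)$. For $y\ge0$ put
\[
Q(\theta,y)=(Y_\theta*\check Y_\theta)([-y,y])=\frac1{g(\theta)^2}\Bigl(1+2\int_0^yr_\theta\Bigr),
\]
so that $P(\theta,x)=Q(\theta,x-\theta)$. The map $\theta\mapsto k_\theta$ is continuous in $L^1$, with $k_c=0$ if $c$ is finite, and $\|k_\theta\|_1\le\rho$. So $\theta\mapsto r_\theta$ is continuous in $L^1$, and $Q$ is jointly continuous up to the boundary of its domain.

Let $\varphi$ be smooth with compact support, and put $\Phi(\theta)=\int\varphi\,d(Y_\theta*\check Y_\theta)$. Then
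\[
\Phi(\theta)=\sum_{n,l\ge0}\int_{(0,c)^{n+l}}\varphi\Bigl(\sum_{i=1}^n(x_i-\theta)^+-\sum_{i=n+1}^{n+l}(x_i-\theta)^+\Bigr)\prod_{i=1}^{n+l}f(x_i)\,dx_i .
\]
In the term $(n,l)$, the factor containing $\varphi$ is Lipschitz in $\theta$ with constant $(n+l)\|\varphi'\|_\infty$, and the measure has mass at most $\rho^{n+l}$. By dominated convergence we may differentiate under the sum and the integrals.

Differentiating $(x_i-\theta)^+$ gives $-\mathbf 1\{x_i>\theta\}$. This restriction replaces one factor $\omega_\theta$ by $g(\theta)k_\theta$. Since $\sum_nn\,\omega_\theta^{*(n-1)}=Y_\theta*Y_\theta$ and $k_\theta*U_\theta=u_\theta$, we obtain
\[
\Phi'(\theta)=-g(\theta)\int\varphi'\,d\bigl[(k_\theta*Y_\theta-\check k_\theta*\check Y_\theta)*Y_\theta*\check Y_\theta\bigr]=-\frac1{g(\theta)^2}\int\varphi'(z)A_\theta(z)\,dz .
\]
Take $\varphi(z)=\int_{|z|}^\infty\psi$, where $\psi$ is smooth with compact support in $(0,\infty)$. Since $A_\theta$ is odd, the last identity becomes
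\[
\frac d{d\theta}\int_0^\infty\psi(y)Q(\theta,y)\,dy=\frac2{g(\theta)^2}\int_0^\infty\psi(y)A_\theta(y)\,dy .
\]
So, in the sense of distributions on $(0,c)\times(0,\infty)$,
\[
\partial_\theta Q=\frac{2A_\theta(y)}{g(\theta)^2},\qquad\partial_yQ=\frac{2r_\theta(y)}{g(\theta)^2}.
\]
Both derivatives are uniformly bounded, because $k_\theta\le\lambda/(1-\rho)$, $\|k_\theta\|_1\le\rho$ and $g\ge1-\rho$. Hence $Q$ is Lipschitz, and these formulas give its ordinary partial derivatives almost everywhere. The linear substitution $y=x-\theta$ shows that $P$ is Lipschitz and that
\[
\partial_\theta P(\theta,x)=\frac{2\,(A_\theta-r_\theta)(x-\theta)}{g(\theta)^2}
\]
almost everywhere.
\end{proof}

\end{document}
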